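# A Shortest Path Tree for Effective Resistance

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a connected $n$-vertex weighted graph and a set of $m\ge2$ vertices, we construct in polynomial time a distribution over reweightings of the edges. Every weight keeps its expected value, yet in every sample the geodesic distance between any two of the $m$ vertices is at most $O(\log m)$ times their effective resistance in the original graph. For $m=n$ we obtain a random reweighted spanning tree whose expected Laplacian is dominated by that of the graph. Its resistance diameter and the trace of its kernel always exceed those of the graph by at most a factor $O(\log n)$. On the square grid this factor is optimal, even among trees which are not subgraphs. For the operator norm of the kernel the optimal worst-case factor is $\Theta(\log^2 n)$.

## 1 Introduction

The pseudoinverse of a graph Laplacian is a standard kernel for semi-supervised learning. Herbster, Pontil and Rojas-Galeano [11] showed that on a tree it can be evaluated very quickly, and proposed replacing a general graph by a spanning tree. They considered two ways to judge the tree. One is the perceptron mistake bound of [10], essentially the energy of the labeling multiplied by the resistance diameter. The other is the trace of the kernel. Both led them to the shortest path tree (SPT).

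The guarantee for an SPT refers to geodesic distance, whereas the graph kernel is governed by effective resistance. On the square grid the two diameters have orders $\sqrt n$ and $\log n$. As observed in [11], deleting edges lowers the energy and raises the resistance. This suggests a question. If the surviving edges may be reweighted, can the saving in energy pay for the rise in resistance? That is, is there a shortest path tree for the effective resistance?

We show that there is, at a logarithmic price which cannot be reduced. The reason is a fact about arbitrary graphs: conductance can be moved at random, without changing any expected weight, so that for all pairs at once a *single path* conducts almost as well as the whole original network. The price depends only on the number $m$ of vertices of interest. This suits the setting of [11], where the labeled and test vertices form a small part of a large graph.

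We know of no earlier result of this form. The trees of [17, 18] approximately minimize total resistance among spanning trees with the original weights, but all such trees can be polynomially worse than the graph. Probabilistic tree embeddings [14], including the recent optimal ones for spanning trees [9], compare the tree with geodesic distances or with cuts. A uniform spanning tree can be reweighted to be unbiased, but on the grid its diameter remains $\Omega(\sqrt n)$. Random spanning trees do give nearly optimal mistake bounds for binary labels through a non-kernel algorithm [3]. We do not improve those bounds; our subject is the kernel and its resistances.

Section 2 fixes notation. Section 3 constructs the reweighting, and Section 4 extracts the tree and gives applications. Section 5 proves optimality and treats the operator norm. Section 6 lists what remains open.

## 2 Background

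Let $\mathbf G$ be a connected graph on $V=\{1,\dots,n\}$, $n\geq 2$, with edge set $E$ and weights $A_e>0$. As in [11], one symbol stands for a graph and its Laplacian, and
$$\|\mathbf u\|_{\mathbf G}^2=\sum_{(i,j)\in E}A_{ij}(u_i-u_j)^2 .$$
The resistance $\pi_e$ of an edge is the reciprocal of its weight. The geodesic distance $d_{\mathbf G}(i,j)$ is the least total resistance of a path from $i$ to $j$. The effective resistance is given by Dirichlet's principle,
$$r_{\mathbf G}(i,j)=\max_{\mathbf f\text{ nonconstant}}\frac{(f_i-f_j)^2}{\|\mathbf f\|_{\mathbf G}^2}.\tag{2.1}$$
We have $r_{\mathbf G}\le d_{\mathbf G}$, with equality on trees. The corresponding diameters are $R_{\mathbf G}$ and $D_{\mathbf G}$. The total resistance satisfies [11]
$$R_{\rm tot}(\mathbf G):=\sum_{i<j}r_{\mathbf G}(i,j)=n\operatorname{tr}\mathbf G^+.\tag{2.2}$$

A *reweighting* $\mathbf H$ gives each $e\in E$ a new weight $W_e\ge0$, where weight zero means that the edge is absent. A random reweighting is *unbiased* if $\mathbb E W_e=A_e$ for every $e$, and *dominated* if $\mathbb E W_e\le A_e$ for every $e$. In either case
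$$\mathbb E\|\mathbf u\|_{\mathbf H}^2\le\|\mathbf u\|_{\mathbf G}^2\qquad\text{for all }\mathbf u\in\mathbb R^n.\tag{2.3}$$
Using the maximizer of (2.1) as a test function in $\mathbf H$, Jensen's inequality then gives $\mathbb E\,d_{\mathbf H}(i,j)\ge r_{\mathbf G}(i,j)$. So the effective resistance is a lower limit on what such reweightings can achieve.

We write $\log$ for the base 2 logarithm. The letters $C,c$ denote positive absolute constants, which we do not optimize. Running times count arithmetic operations and square roots at unit cost.

## 3 Turning Effective Resistance into Geodesic Distance

This section proves that the lower limit can be reached up to a logarithm.

**Theorem 1.** *Let $U\subseteq V$ have $m\ge2$ vertices. There is an unbiased random reweighting $\mathbf H$, with positive weights, every realization of which satisfies*
$$d_{\mathbf H}(i,j)\le C\log m\cdot r_{\mathbf G}(i,j)\qquad\text{for all }i,j\in U.$$
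*Its distribution can be computed deterministically in polynomial time.*

We first replace the $|E|$ constraints on expected weights by one budget. Fix *lengths* $\ell_e>0$ with
$$\sum_{e}A_e\ell_e^2=1,\tag{3.1}$$
and call $\sum_eW_e\ell_e^2$ the *cost* of a reweighting. We shall build a reweighting of cost $O(\log m)$ with $d_{\mathbf H}\le150\,r_{\mathbf G}$ on $U$, and then average over several choices of lengths.

### 3.1 Resistance and Ball Growth

Let $\delta$ be the shortest path metric of the lengths $\ell$, and let $B(v,\rho)$ denote its closed balls. By (3.1),
$$\mu(v)=\tfrac12\sum_{e\ni v}A_e\ell_e^2$$
is a probability measure on $V$, positive at every vertex. Let $K$ be the least integer with $64^{-K}\le\min_v\mu(v)$. Then $K\ge1$ and $n\le64^K$. For $0\le k\le K$ define
$$\rho_k(v)=\min\{\rho\ge0:\ \mu(B(v,\rho))\ge64^{-k}\}.$$
In particular $\rho_0(v)=\max_x\delta(v,x)$ and $\rho_K(v)=0$.

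These radii bound the effective resistance from below. The estimate is a multiscale form of Duffin's extremal length inequality [7], in the spirit of majorizing measures [15].

**Lemma 1.** *For distinct $i,j\in V$,*
$$\sum_{k=0}^K64^k\min\{\rho_k(i),\delta(i,j)\}^2\le3\,r_{\mathbf G}(i,j).\tag{3.2}$$

*Proof.* Put $t_k=\min\{\rho_k(i),\delta(i,j)\}$ and $O_k=\{x:\delta(i,x)<t_k\}$. By minimality of $\rho_k(i)$ we have $\mu(O_k)<64^{-k}$. Let $S>0$ be the left side of (3.2), and define
$$f_x=\sum_k64^kt_k\,\bigl(t_k-\delta(i,x)\bigr)_+,\qquad g_x=\sum_k64^kt_k\,\mathbb 1[x\in O_k].$$
Then $f_i=S$ and $f_j=0$. If $e=(x,y)$ is an edge with $\delta(i,x)\le\delta(i,y)$, then $|f_x-f_y|\le\ell_eg_x$. Charging each edge to its nearer endpoint gives
$$\|\mathbf f\|_{\mathbf G}^2\le2\sum_x\mu(x)g_x^2\le2\sum_{h,k}64^{\min(h,k)}t_ht_k=2\sum_{h,k}8^{-|h-k|}(8^ht_h)(8^kt_k).$$
Since $\sum_{a\in\mathbb Z}8^{-|a|}=9/7$, the right side is at most $\frac{18}7S\le 3S$. Now (2.1) gives $r_{\mathbf G}(i,j)\ge S/3$. ∎

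### 3.2 Method

To *link* distinct vertices $x,y$ *at level* $k$, choose a $\delta$-shortest path between them and add $64^{-k}/(\delta(x,y)\,\ell_e)$ to the weight of each of its edges $e$. This costs exactly $64^{-k}$ and ensures
$$d_{\mathbf H}(x,y)\le64^k\delta(x,y)^2.\tag{3.3}$$
Later additions preserve (3.3). Linking a vertex to itself does nothing.

Figure 1 specifies the links. Its sets $N_k$ are a variant of the density nets of [4], and its linking rule resembles that of the Thorup–Zwick emulator [16].

```
1. Input: lengths ℓ, vertex set U
2. Initialization: W = 0;  N_K = U
3. for k = K-1, ..., 0 do
4.    for v in U, let σ_k(v) be the least ρ such that B(v,ρ) has
         measure ≥ 64^(-k) or contains ≥ 128 points of N_{k+1}
5.    N_k = ∅; scan U in nondecreasing order of σ_k, adding v to N_k
         if B(v,σ_k(v)) is disjoint from B(x,σ_k(x)) for all x in N_k
6.    for x in N_{k+1}, link x at level k to
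         (a) a nearest point p_k(x) of N_k, and
         (b) its 128 nearest points of N_{k+1}, counting x itself
             (all points, if there are fewer)
7. end
```

Figure 1: Computing a reweighting for given lengths. Ties are broken arbitrarily.

**Cost**

The balls selected in line 5 are disjoint, so $|N_k|\le64^k+|N_{k+1}|/128$. Downward induction from $|N_K|=m\le64^K$ gives
$$|N_k|\le\min\{m,\ 2\cdot64^k\}.\tag{3.4}$$
Each point of $N_{k+1}$ makes at most 128 nontrivial links at level $k$. The total cost is therefore at most
$$L_m:=128\sum_{k\ge0}\min\{128,\ m\,64^{-k}\}=O(\log m).$$

**Distances**

A vertex rejected in line 5 has a ball which meets a selected ball of no larger radius. Hence
$$\delta(v,N_k)\le2\sigma_k(v)\le2\rho_k(v)\qquad(v\in U,\ k<K).\tag{3.5}$$

**Lemma 2.** *The output of Figure 1 satisfies $d_{\mathbf H}(i,j)\le150\,r_{\mathbf G}(i,j)$ for all $i,j\in U$.*

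*Proof.* Take $i\ne j$ and put $D=\delta(i,j)$ and $Q=\sqrt{3r_{\mathbf G}(i,j)}$. Define two chains by $x_K=i$, $y_K=j$, $x_k=p_k(x_{k+1})$ and $y_k=p_k(y_{k+1})$.

Let $h$ be the largest index with $\max\{\rho_h(i),\rho_h(j)\}\ge D$, so that $0\le h<K$. For a sequence $a$ write $|a|^2=\sum_{h<k\le K}64^ka_k^2$. Applying Lemma 1 to $(i,j)$ and to $(j,i)$ gives
$$|\rho(i)|\le Q,\qquad|\rho(j)|\le Q,\qquad8^hD\le Q.\tag{3.6}$$

First we follow both chains as far as $N_{h+1}$. Let $z_k=\delta(i,x_k)$ and $s_k=\delta(x_{k+1},x_k)$, with $z_K=s_K=0$. By (3.5) at $v=i$, for $k<K$,
$$s_k\le z_{k+1}+2\rho_k(i),\qquad z_k\le z_{k+1}+s_k\le2z_{k+1}+2\rho_k(i).$$
The shifted sequence $(z_{k+1})$, padded with a zero, has norm at most $|z|/8$. Thus $|z|\le|z|/4+2Q$, which gives $|z|\le\frac83Q$ and then $|s|\le\frac73Q$. By (3.3),
$$d_{\mathbf H}(i,x_{h+1})\le|s|^2\le\tfrac{49}9Q^2,\qquad\text{and also}\qquad8^hz_{h+1}\le|z|/8\le\tfrac13Q.$$
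The same bounds hold for the chain of $j$. Writing $D_k=\delta(x_k,y_k)$, we deduce from (3.6) that $8^hD_{h+1}\le\frac53Q$.

Next we examine $k=h,h-1,\dots$ in turn. There are two cases.

- If one of $x_{k+1},y_{k+1}$ is in the other's list in line 6(b), we join the chains by that link and stop. This adds resistance at most $64^kD_{k+1}^2$.
- Otherwise the balls of radius $D_{k+1}$ about both points contain 128 points of $N_{k+1}$, so $\sigma_k\le D_{k+1}$ at both. By (3.5), the next step of each chain has length at most $2D_{k+1}$. We take both steps. They add resistance at most $8\cdot64^kD_{k+1}^2$, and $D_k\le5D_{k+1}$.

We stop at $k=0$ at the latest, because $|N_1|\le128$ by (3.4). Consequently
$$d_{\mathbf H}(x_{h+1},y_{h+1})\le8\cdot64^hD_{h+1}^2\sum_{a\ge0}\Bigl(\frac{25}{64}\Bigr)^a\le8\cdot\frac{25}9\cdot\frac{64}{39}\,Q^2\le37Q^2.$$
Altogether $d_{\mathbf H}(i,j)\le(\frac{98}9+37)Q^2\le150\,r_{\mathbf G}(i,j)$. ∎

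**Averaging**

The last step is the standard multiplicative weights argument used for tree decompositions in [14]. We include it for completeness.

**Lemma 3.** *Suppose that, for every choice of lengths satisfying (3.1), a family $\mathcal W$ of reweightings contains one of cost at most $L$. Then some distribution on $\mathcal W$ has $\mathbb EW_e\le3LA_e$ for all $e$. It can be found from $O(|E|\log(2|E|))$ choices of lengths.*

*Proof.* Start with $q_e=1$ for every edge. In each round set $\ell_e^2=q_e/(A_e\sum_{e'}q_{e'})$ and obtain $W\in\mathcal W$ of cost at most $L$. With $a_e=W_e/(LA_e)$, this says $\sum_eq_ea_e\le\sum_eq_e$. Give $W$ the mass $\theta=1/\max\{1,\max_ea_e\}$ and multiply each $q_e$ by $1+\theta a_e$.

Let $\Theta$ and $Z_e$ be the running sums of $\theta$ and $\theta a_e$. Each round multiplies $\sum_e q_e$ by at most $1+\theta$, and $1+t\ge2^t$ on $[0,1]$. So at all times
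$$2^{Z_e}\le q_e\le|E|\exp(\Theta).\tag{3.7}$$
Stop as soon as $\Theta\ge\ln(2|E|)$. Every round raises $\Theta$ or some $Z_e$ by one, so (3.7) bounds the number of rounds as claimed. At the end $Z_e\le2\Theta/\ln2\le3\Theta$. Dividing the masses by $\Theta$ gives the distribution. ∎

To prove Theorem 1, apply Lemma 3 to the outputs of Figure 1, with $L=L_m$. Replace each sampled $W$ by
$$\frac{W_e}{6L_m}+\Bigl(A_e-\frac{\mathbb EW_e}{6L_m}\Bigr).$$
The bracket is at least $A_e/2$. The new weights are thus positive and unbiased, and Lemma 2 gives $d_{\mathbf H}\le900L_m\,r_{\mathbf G}$ on $U$. By (3.7), each $q_e$ stays between 1 and a polynomial in $|E|$. Hence $K=O(\log n)$ in every round, and the running time is polynomial. ∎

## 4 Tree Construction

We now apply the recipe of [11] to $\mathbf H$. Fix a root $o\in U$, sample $\mathbf H$ from Theorem 1, and let $\mathbf T$ be a shortest path tree of $\mathbf H$ from $o$, carrying the weights of $\mathbf H$.

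**Theorem 2.** *The random spanning tree $\mathbf T$ is dominated, and every realization satisfies*
$$r_{\mathbf T}(o,i)\le C\log m\cdot r_{\mathbf G}(o,i)\qquad(i\in U).\tag{4.1}$$
*If $U=V$ and $o$ minimizes $\sum_ir_{\mathbf G}(o,i)$, every realization also satisfies*
$$R_{\mathbf T}\le2C\log n\cdot R_{\mathbf G},\qquad\operatorname{tr}\mathbf T^+\le2C\log n\cdot\operatorname{tr}\mathbf G^+.\tag{4.2}$$

*Proof.* Deleting edges lowers expected weights, and $r_{\mathbf T}(o,i)=d_{\mathbf H}(o,i)$. This gives domination and (4.1). The diameter bound follows by passing through the root. For the trace we argue as in [17]. The choice of $o$ gives $\sum_ir_{\mathbf G}(o,i)\le2R_{\rm tot}(\mathbf G)/n$, so
$$R_{\rm tot}(\mathbf T)\le n\sum_ir_{\mathbf T}(o,i)\le2C\log n\cdot R_{\rm tot}(\mathbf G).$$
Now use (2.2). ∎

Inequality (4.2) should be compared with the bound $R_{\mathbf T}\le2D_{\mathbf G}$ of [11]. Both reweighting and randomness are needed for it. On the unit-weight square grid, a deterministic spanning tree satisfying (2.3) has all weights at most 4, as one sees by testing vertex indicators. Its diameter is therefore $\Omega(\sqrt n)$, while $R_{\mathbf G}=O(\log n)$ [5].

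Let us apply the tree to prediction on $U$. Put $b=\max_{i\in U}r_{\mathbf G}(o,i)\le R_{\mathbf G}$ and use the kernel
$$\mathcal K(i,j)=b+\tfrac12\bigl(r_{\mathbf T}(o,i)+r_{\mathbf T}(o,j)-r_{\mathbf T}(i,j)\bigr),$$
whose $m\times m$ block is supplied by the algorithm of [11]. Its feature vector at $i$ has a coordinate $\sqrt b$ and a coordinate $\sqrt{\pi_e}$ for each tree edge between $o$ and $i$. A vector $\mathbf u\in\mathbb R^n$ is therefore represented with squared norm $\|\mathbf u\|_{\mathbf T}^2+u_o^2/b$.

Suppose that $\mathbf u$ is fixed before $\mathbf T$ is drawn, and that every example $(i,y)\in U\times\{-1,1\}$ has $yu_i\ge1$. Novikoff's theorem [13] bounds the number $M$ of perceptron mistakes by this squared norm times $\max_{i\in U}\mathcal K(i,i)$. By (2.3) and (4.1),
$$\mathbb EM\le(1+C\log m)\bigl(b\|\mathbf u\|_{\mathbf G}^2+u_o^2\bigr).$$
The analogous kernel on the whole graph gives the same bound with 2 as the first factor.

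A second application is to network design. Ghosh, Boyd and Saberi [8] minimize $R_{\rm tot}$ over edge weights of given sum, and networks optimized for fluctuating loads are known to contain cycles [6]. Theorem 2 bounds what the cycles gain. Apply it to any connected design. Some realization has total weight no greater than the design, and it satisfies (4.2). Thus the best weighted spanning tree is within a factor $O(\log n)$ of the best network. The same argument works for any nonnegative linear prices on the weights.

Other geodesic constructions can also be run on $\mathbf H$. By [9, Theorem 1.1], every connected graph with positive edge lengths has a random spanning tree which stretches each distance by $O(\log n)$ in expectation. Applied to $\mathbf H$, this gives a dominated tree with $\mathbb E\,r_{\mathbf T}(i,j)=O(\log m\log n)\,r_{\mathbf G}(i,j)$ for all $i,j\in U$.

## 5 Optimality

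### 5.1 The Square Grid

**Theorem 3.** *Let $\mathbf G$ be the $s\times s$ grid with unit weights, where $s\ge100$ and $n=s^2$.*

*(i) Every random weighted tree on $V$ which satisfies (2.3), whether or not its edges belong to $E$, has*
$$\mathbb E\operatorname{tr}\mathbf T^+\ge c\log n\cdot\operatorname{tr}\mathbf G^+,\qquad\mathbb ER_{\mathbf T}\ge c\log n\cdot R_{\mathbf G}.$$

*(ii) For every random spanning tree with arbitrary positive weights, some labeling $\mathbf u\in\{-1,1\}^n$ has*
$$\mathbb E\bigl[\|\mathbf u\|_{\mathbf T}^2R_{\mathbf T}\bigr]\ge c\log n\cdot\|\mathbf u\|_{\mathbf G}^2R_{\mathbf G}.$$

The proof is a discrete version of the fact that the square root is the critical cost for branched transport in the plane [1].

*Proof.* Let $\mathbf x,\mathbf y\in\mathbb R^n$ be the two coordinate functions. We first show that, for an absolute $c_0>0$, every weighted tree on $V$ satisfies
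$$\bigl(\|\mathbf x\|_{\mathbf T}^2+\|\mathbf y\|_{\mathbf T}^2\bigr)R_{\rm tot}(\mathbf T)\ge c_0\,n^3\log^2n.\tag{5.1}$$
Root the tree at a centroid. Let $\kappa_e\le n/2$ count the vertices below $e$, and let $|e|$ be the Euclidean length of $e$. The first factor in (5.1) equals $\sum_e|e|^2/\pi_e$. The second equals $\sum_e\pi_e\kappa_e(n-\kappa_e)\ge\frac n2\sum_e\pi_e\kappa_e$. By Cauchy–Schwarz their product is at least $\frac n2\bigl(\sum_e|e|\sqrt{\kappa_e}\bigr)^2$.

We claim that
$$\sum_e|e|\min\{t,\kappa_e/t\}\ge n/200\qquad\text{for }1\le t\le s/10.\tag{5.2}$$
The root and the edges with $\kappa_e\ge t^2$ form a subtree. Draw it with straight segments as a set $\Gamma$, and let $\Lambda$ be the sum of their lengths. If $t\Lambda\ge n/200$, then (5.2) holds.

Otherwise, mark points at intervals of $t$ along a tour of $\Gamma$ of length $2\Lambda$. This covers the $t$-neighborhood of $\Gamma$ by at most $1+2\Lambda/t$ discs of radius $2t$. Each disc holds at most $25t^2$ vertices, so the neighborhood holds at most $25t^2+50t\Lambda\le n/2$. Every other vertex travels at least $t$, along edges with $\kappa_e<t^2$, before it reaches the subtree. Hence $\sum_{\kappa_e<t^2}|e|\kappa_e\ge nt/2$, and (5.2) holds again.

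Now sum (5.2) over the powers of two in $[1,s/10]$, of which there are at least $\frac14\log n$. Since $\sum_t\min\{t,\kappa/t\}\le4\sqrt\kappa$, we obtain $\sum_e|e|\sqrt{\kappa_e}\ge n\log n/3200$. This proves (5.1).

For (i), the first factor of (5.1) has expectation at most $2n$. Jensen's inequality gives $\mathbb ER_{\rm tot}(\mathbf T)\ge\frac{c_0}2n^2\log^2n$. Both claims follow from (2.2), the general inequality $R_{\rm tot}\le n^2R/2$, and $R_{\mathbf G}=O(\log n)$.

For (ii), take one labeling for each of the $2(s-1)$ cuts between consecutive rows or columns. Each grid edge lies in exactly one of these cuts. Therefore $\sum_{\mathbf u}\|\mathbf u\|_{\mathbf T}^2=4(\|\mathbf x\|_{\mathbf T}^2+\|\mathbf y\|_{\mathbf T}^2)$ and $\sum_{\mathbf u}\|\mathbf u\|_{\mathbf G}^2\le8n$. By (5.1),
$$\sum_{\mathbf u}\mathbb E\bigl[\|\mathbf u\|_{\mathbf T}^2R_{\mathbf T}\bigr]\ge8c_0\,n\log^2n\ge c_0\log^2n\sum_{\mathbf u}\|\mathbf u\|_{\mathbf G}^2.$$
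Some labeling satisfies the corresponding termwise inequality, and $R_{\mathbf G}=O(\log n)$ finishes the proof. ∎

Part (i) shows that (4.2) is optimal. So is Theorem 1 for $m=n$, since a better factor there would improve (4.2). Inequality (5.1) also shows that the logarithm in the network design problem is necessary. Part (ii) limits the perceptron's mistake *bound*; it makes no claim about the actual number of mistakes.

### 5.2 The Operator Norm

The choice of the trace in [11] matters, because the operator norm costs a second logarithm. The upper bound below is a tree version of the $O(\log^2n)$ gap between spectral and path-based bounds for Markov chains [12].

**Theorem 4.** *Every connected weighted graph has a dominated random spanning tree, every realization of which satisfies $\|\mathbf T^+\|_{\rm op}\le C\log^2n\,\|\mathbf G^+\|_{\rm op}$. On a family of cubic expanders with unit weights, every dominated random spanning tree has $\mathbb E\|\mathbf T^+\|_{\rm op}=\Omega(\log^2n)\,\|\mathbf G^+\|_{\rm op}$.*

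*Proof.* Put $\lambda=1/\|\mathbf G^+\|_{\rm op}$ and fix lengths satisfying (3.1). Bourgain's theorem [2] gives Euclidean vectors $\phi_i$ with $\delta(i,j)/\beta\le\|\phi_i-\phi_j\|\le\delta(i,j)$, where $\beta=O(\log n)$. Applying the spectral gap inequality to each coordinate,
$$\sum_{i,j}\delta(i,j)^2\le\beta^2\sum_{i,j}\|\phi_i-\phi_j\|^2\le\frac{2n\beta^2}\lambda\sum_eA_e\ell_e^2=\frac{2n\beta^2}\lambda.$$
So some root $o$ has $\sum_i\delta(o,i)^2\le2\beta^2/\lambda$.

Take a $\delta$-shortest path tree from $o$, initially with zero weights. For each $i\ne o$, add weight $\lambda\delta(o,i)/\ell_e$ to every edge $e$ between $o$ and $i$. This addition has series conductance $\lambda$ and cost $\lambda\delta(o,i)^2$. The total cost is thus at most $2\beta^2$, and for $\mathbf u\perp\mathbf 1$,
$$\|\mathbf u\|_{\mathbf T}^2\ge\lambda\sum_i(u_i-u_o)^2\ge\lambda\|\mathbf u\|^2.$$
Hence $\|\mathbf T^+\|_{\rm op}\le1/\lambda$. Apply Lemma 3 to these trees and divide their weights by $6\beta^2$.

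For the lower bound, root a spanning tree of the expander at a centroid. Its largest branch has between $(n-1)/3$ and $n/2$ vertices. Let $u_i$ be the number of edges from the root to $i$, with a plus sign on this branch and a minus sign elsewhere. At most $3\sqrt n$ vertices have depth below $\frac12\log n$. For large $n$, at least $n/4$ vertices therefore have $u_i\ge\frac12\log n$, and at least $n/4$ have $u_i\le-\frac12\log n$.

Writing $\bar u$ for the mean, we get $\sum_i(u_i-\bar u)^2\ge n\log^2n/16$. Also $\|\mathbf u\|_{\mathbf T}^2=\sum_eW_e$, which has expectation at most $3n/2$. Jensen's inequality gives $\mathbb E\|\mathbf T^+\|_{\rm op}\ge\log^2n/24$, whereas $\|\mathbf G^+\|_{\rm op}=O(1)$. ∎

## 6 Conclusions

After a suitable unbiased random reweighting, single paths match all effective resistances among $m$ vertices up to a factor $O(\log m)$. A shortest path tree of the reweighted graph then retains the resistance diameter and the trace of the kernel up to a logarithmic factor, which is optimal in the worst case.

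Two questions remain. Our construction needs no labels and is run once per graph and vertex set, but it takes polynomial rather than nearly linear time and its constants are large. A fast sampler would be needed for graphs of the size treated in [11]. We also do not know whether one dominated tree can preserve the effective resistance of every pair within $O(\log n)$ in expectation. Sections 4 and 5 place the optimal factor between $\Omega(\log n)$ and $O(\log^2n)$.
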